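# Limits of Quantitative Analysis Using Basis Paths

Claude

*Autonomous unpublished manuscript*

The GAMETIME method of Seshia and Rakhlin predicts the average execution time of every path of a program, in an adversarial environment, by repeatedly timing $b$ basis paths. For measurements bounded by $M$ and accuracy $\varepsilon$, its guarantee calls for order $b^3M^2/\varepsilon^2$ tests. It also amplifies path-dependent perturbations by a factor of order $b$. In this paper, we study how far these bounds can be improved when all tests come from $b+r$ paths that are fixed in advance and known to the environment. We show that the factor $b^3$ is exact for some barycentric spanners, but that another basis, computable with the same path-optimization oracle, reduces it to $b^2\ln^2 b$. At high accuracy, $b^2$ is necessary in the worst case, and we construct programs with infeasible paths whose maximum-volume basis requires the full $b^2\ln^2 b$. For $16(r+1)\le b$, with infeasible paths allowed, the optimal worst-case amplification of small perturbations is $\Theta(b/\sqrt{r+1})$. This also answers a question of Krieg, Pozharska, Ullrich and Ullrich about sampling projections.

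## 1. INTRODUCTION

Measurement-based analysis of embedded software has two costs. Each distinct program path to be measured needs an input that exercises it, usually found by a constraint solver. Each such input must then be run many times, because the platform does not behave identically on every run. One would like to keep both costs small and still predict the behavior of all paths.

Seshia and Rakhlin [2012] make the first cost as small as possible. If the paths span a space of dimension $b$, their algorithm GAMETIME tests just $b$ of them, chosen to form a barycentric spanner. Suppose that measurements are at most $M$ and that the mean perturbation of a path length is at most $\mu\le M$. They prove that after $\tau$ tests, with probability $1-\delta$, all average path lengths are known to within

$$O\Big(b\mu+\frac{bM}{\sqrt\tau}\big(\sqrt b+\sqrt{\ln(2/\delta)}\big)\Big). \tag{1}$$

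Better bounds are available if several times as many paths are tested (Section 2). This leaves open which parts of (1) are the price of testing so few paths, and which come from the way those paths are chosen.

We prove that for $0\le r\le b$, a suitable choice of $b+r$ paths gives error

$$O\bigg(\frac{b\mu}{\sqrt{r+1}}+\frac{bM}{\sqrt\tau}\Big(\ln\frac{4b}{r+1}+\sqrt{\frac{\ln(4/\delta)}{r+1}}\Big)\bigg) \tag{2}$$

once $\tau\ge 6b\ln(4b/\delta)$. We then show that, in the worst case and for $16(r+1)\le b$, only the factor $\ln(4b/(r+1))$ is open to improvement. The main points are as follows.

- *Barycentric spanners can require cubic cost:* There is an exact barycentric spanner with which every strategy needs $\Omega(b^3M^2/\rho^2)$ tests to find a path that is longest by a margin $\rho\le M/16$ (Theorem 5.1).

- *A better basis is nearly quadratic:* For $r=0$, bound (2) replaces $\sqrt b$ in (1) by $\ln b$. Only the preprocessing step of GAMETIME changes, and it makes polynomially many calls to the same oracle (Theorem 4.1).

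- *The other two terms are optimal:* For $16(r+1)\le b$, there is a program with infeasible paths on which no fixed choice of $b+r$ paths improves the first or last term of (2). This holds for errors below a constant multiple of $M/b$ (Theorem 5.2).

- *Maximizing volume costs exactly a logarithm:* There are programs with infeasible paths whose unique maximum-volume basis forces error $\Omega(bM\ln b/\sqrt\tau)$ for all large $\tau$, however the tests are allocated (Theorem 5.4).

The last result concerns the maximum-volume basis. We do not determine whether some other basis always avoids the logarithm.

Section 2 discusses earlier work, and Section 3 sets up the model. The algorithm and upper bounds appear in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Choosing Paths to Measure

Barycentric spanners were brought into online learning by Awerbuch and Kleinberg [2004], who compute them by exchanging one vector at a time. Bundala and Seshia [2015] reduce the effect of perturbations in GAMETIME by adding paths until an integer program certifies a desired accuracy. They evaluate the number of added paths experimentally. Our results give the worst-case order of this trade-off.

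### 2.2 Learning Theory and Optimal Design

The designs of Kiefer and Wolfowitz [1960] lead to order $b^2M^2/\varepsilon^2$ tests. The volumetric spanners of Hazan and Karnin [2016] and of Bhaskara et al. [2023] achieve this with $12b$ and $3b$ paths, respectively. Such designs amplify perturbations by $O(\sqrt b)$; see Lattimore et al. [2020]. For $b+r$ paths, Bhaskara et al. bound the Euclidean norm of the coefficient vectors by $O(\sqrt{b/(r+1)})$. That known bound accounts for the first and last terms of (2). For the middle term it gives $\sqrt{b/(r+1)}$ where we obtain a logarithm, so it leaves the cubic cost of a basis unchanged.

We control the middle term through Gaussian width, a design criterion used by Katz-Samuels et al. [2020]. For $r=0$, the *existence* of a basis of width $O(\sqrt b\ln b)$ can also be deduced from the comparison of factorization norms with subdeterminants due to Matoušek et al. [2020]. We add the oracle algorithm, the dependence on $r$, and an example attaining the logarithm.

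### 2.3 Sampling Projections

Every $n$-dimensional space of bounded functions has a projection of norm $O(n)$ that uses $n$ function values, and this order is sharp [Novak 1988]. Krieg et al. [2024] obtain the sharp order $\sqrt n$ with $2n$ values, and ask for the optimal norm with $n+n^\alpha$ values. Chkifa and Dolbeault [2023] give upper bounds for least squares under minimal oversampling. Lower bounds from nearly orthogonal vectors and mutually unbiased bases appear in [Bhaskara et al. 2023; Neumayer et al. 2026]; they are of order at most $\sqrt n$. Corollary 5.1 gives the intermediate order $n^{1-\alpha/2}$.

### 2.4 Miscellaneous

Adding several design points before deleting as many is the idea of DETMAX [Mitchell 1974]. Greedy deletion is standard in subset selection [Avron and Boutsidis 2013], and determinants are used to analyze greedy insertion in [DeVore et al. 2013]. Our constructions use a Hadamard form of the uncertainty principle [Donoho and Stark 1989] and multiscale sums of the kind found in optimal matching [Ajtai et al. 1984]. Lemma 5.2 adapts the proof of the van Trees inequality [Gill and Levit 1995].

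## 3. THEORETICAL FORMULATION AND OVERVIEW

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm.

### 3.1 The Game

Let $\mathcal P\subseteq\{0,1\}^m$ consist of the incidence vectors of the feasible source-sink paths of a directed acyclic graph, and let $b=\dim\operatorname{span}\mathcal P$. As in the GAMETIME tool, only feasible paths are tested or predicted.

In round $t=1,\dots,\tau$, the environment chooses non-negative edge weights $w_t$, possibly depending on earlier rounds. Simultaneously, the player chooses $x_t\in\mathcal P$. The environment then draws a perturbation $\pi_t$, whose law may depend on $x_t$, and the player observes

$$\ell_t=x_t^{\mathsf T}(w_t+\pi_t)\in[0,M].$$

Given the past, $w_t$ and $x_t$, the mean of $x_t^{\mathsf T}\pi_t$ is at most $\mu$ in absolute value. The *simplified model* has $\pi_t=0$.

At the end, the player outputs estimates $\hat L(x)$. Their error is

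$$\mathrm{err}=\max_{x\in\mathcal P}\Big|\hat L(x)-\frac1\tau\sum_{t=1}^\tau x^{\mathsf T}w_t\Big|.$$

This is the quantity bounded in Lemma 4.1 and inequality (10) of Seshia and Rakhlin [2012]. Their Lemma 4.3 adds the perturbation of $x$ itself through a separate estimate, which does not involve the basis.

The environment has *margin* $\rho$ if some $x^*\in\mathcal P$ satisfies $(x^*-x)^{\mathsf T}w_t>\rho$ for all $t$ and all other $x\in\mathcal P$. In that case, $\mathrm{err}\le\rho/2$ implies that $x^*$ is the unique maximizer of $\hat L$. Lower bounds for finding $x^*$ are therefore also lower bounds for estimation.

### 3.2 Test Suites

Identify $\operatorname{span}\mathcal P$ with $\mathbb R^b$. A *suite* is a spanning list $S=(y_1,\dots,y_s)$ of paths, with repetitions allowed. We write $s=b+r$ and assume $0\le r\le b$. Define

$$A(S)=\sum_i y_iy_i^{\mathsf T},\qquad \alpha_i(x)=y_i^{\mathsf T}A(S)^{-1}x.$$

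Then $x=\sum_i\alpha_i(x)y_i$ and $\|\alpha(x)\|^2=x^{\mathsf T}A(S)^{-1}x$. A basis is a *$K$-barycentric spanner* if $|\alpha_i(x)|\le K$ for all $i$ and $x$. A suite has *maximum volume* if it maximizes $\det A(S)$ among suites of its size.

DEFINITION 3.1. *With $g$ a standard Gaussian vector in $\mathbb R^s$, the radius and width of $S$ are*

$$D(S)=\max_{x\in\mathcal P}\|\alpha(x)\|,\qquad W(S)=\mathbb E\max_{x\in\mathcal P}|\langle\alpha(x),g\rangle|.$$

A strategy is *confined* to a set of paths if it tests only members of that set. It may be randomized and adaptive, and may use any estimator. In our lower bounds, the environment is chosen after the set is fixed.

### 3.3 Overview of Our Approach

The proof of (1) treats each $\alpha(x)$ as an arbitrary point of the cube $[-2,2]^b$, whose width has order $b$. A barycentric spanner guarantees nothing more. However, a set of coefficient vectors that fills out much of the cube has large subdeterminants. Exchanging *several* paths at once then increases the volume, even if no single exchange does.

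We make such exchanges until none is found. The coefficient vectors can then be split into logarithmically many parts. For a basis, the part lying in about $k$ dimensions has length $O(\sqrt{b/k})$, so each part contributes $O(\sqrt b)$ to the width. In the example of Section 5.4, logarithmically many scales make this contribution simultaneously.

## 4. ALGORITHM AND THEORETICAL RESULTS

### 4.1 From Width to Prediction Error

We keep the measurement phase of GAMETIME. In round $t$, draw $i_t$ uniformly from $\{1,\dots,s\}$ and test $y_{i_t}$. Output

$$\hat L(x)=\frac s\tau\sum_{t=1}^\tau\ell_t\,\alpha_{i_t}(x). \tag{3}$$

LEMMA 4.1. *If $\tau\ge3s\ln(2s/\delta)$, then with probability at least $1-\delta$,*

$$\mathrm{err}\le\sqrt s\,D(S)\mu+CM\sqrt{s/\tau}\,\Big(W(S)+D(S)\sqrt{\ln(4/\delta)}\Big).$$

PROOF. Let $\mathbb E_t$ denote expectation given the past and $w_t$. Let $e_i$ be the standard unit vectors, and put

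$$\xi=\sum_t\big(s\ell_te_{i_t}-\mathbb E_t[s\ell_te_{i_t}]\big).$$

Coordinate $i$ of $\mathbb E_t[s\ell_te_{i_t}]$ is within $\mu$ of $y_i^{\mathsf T}w_t$. Hence the error at $x$ is at most $\|\alpha(x)\|_1\mu+|\langle\alpha(x),\xi\rangle|/\tau$. The first summand is at most $\sqrt sD(S)\mu$.

Fix $u\in\mathbb R^s$ and let $X_t=s\ell_tu_{i_t}$. For all real $z$, we have $e^{z-z^2/2}\le1+z+z^2/2$. Thus $\mathbb E_te^{X_t-X_t^2/2}\le\exp(\mathbb E_tX_t+\mathbb E_tX_t^2/2)$, and iteration gives

$$\mathbb E\exp\Big(\langle u,\xi\rangle-\tfrac12\sum_t(X_t^2+\mathbb E_tX_t^2)\Big)\le1.$$

Let $E$ be the event that no index is drawn more than $2\tau/s$ times. By the Chernoff bound, $\Pr(E^c)\le se^{-\tau/(3s)}\le\delta/2$. On $E$, the sum in the exponent is at most $\sigma^2\|u\|^2$, where $\sigma^2=3\tau sM^2$. Therefore

$$\mathbb E\big[e^{\langle u,\xi\rangle}\mathbf 1_E\big]\le e^{\sigma^2\|u\|^2/2}\quad\text{for every }u.$$

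By Markov's inequality, $\xi\mathbf 1_E$ satisfies the hypothesis of Lemma A.1. Apply that lemma to the set $\{\alpha(x):x\in\mathcal P\}$ with $v^2=\ln(4/\delta)$. □

### 4.2 Exchanging Several Paths

Algorithm 1 tries to improve a suite using paths from a pool $Q\subseteq\mathcal P$.

---

**Algorithm 1** EXCHANGE$(S,Q)$

1. Set $A_0=A(S)$.
2. For $k=1,\dots,b$:
   - Choose $u_k\in Q$ attaining $\gamma_k=\max_{x\in Q}x^{\mathsf T}A_{k-1}^{-1}x$. Set $A_k=A_{k-1}+u_ku_k^{\mathsf T}$.
   - Let $T$ be $S$ with $u_1,\dots,u_k$ appended.
   - Repeat $k$ times: delete from $T$ a member $y$ minimizing $y^{\mathsf T}A(T)^{-1}y$.
   - If $\det A(T)\ge2\det A(S)$, return $T$.
3. Report failure.

---

LEMMA 4.2. *If Algorithm 1 fails, then $\gamma_k\le17b/(r+k)$ for $1\le k\le b$.*

PROOF. The numbers $\gamma_k$ are non-increasing, so

$$\det A_k=\det A_0\prod_{i=1}^k(1+\gamma_i)\ge\gamma_k^k\det A_0.$$

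In a spanning list $T$ of $n>b$ vectors, the numbers $y^{\mathsf T}A(T)^{-1}y$ sum to $b$. Deleting $y$ multiplies the determinant by $1-y^{\mathsf T}A(T)^{-1}y$, which is at least $(n-b)/n$ for the chosen member. The $k$ deletions thus retain a fraction of at least

$$\prod_{i=1}^k\frac{r+i}{s+i}\ge\Big(\frac{r+k}{3b}\Big)^k\frac{k!}{k^k}\ge\Big(\frac{r+k}{3eb}\Big)^k.$$

Here we used $s+i\le3b$ and $r+i\ge(r+k)i/k$. Failure gives $\gamma_k<2^{1/k}\cdot3eb/(r+k)$, and $6e<17$. □

LEMMA 4.3. *Choose coordinates in which $A(S)=I$, and suppose that Algorithm 1 fails. Then there are orthogonal projections $\Pi_j$ and numbers $R_j\ge0$ such that*

$$|\langle x,g\rangle|\le\sum_jR_j\|\Pi_jg\|\quad\text{for all }x\in Q,\ g\in\mathbb R^b,$$

*and*

$$\sum_jR_j\sqrt{\operatorname{rank}\Pi_j}\le C\sqrt b\,\ln\frac{4b}{r+1}.$$

PROOF. Let $k_0=1$ and $k_j=\min\{b,2^j(r+1)\}$ for $j\ge1$. Let $J\ge1$ be the first index with $k_J=b$. Define

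$$\Delta_j=A_{k_j-1}^{-1}-A_{k_{j+1}-1}^{-1}\quad(0\le j<J),\qquad\Delta_J=A_{b-1}^{-1}.$$

These matrices sum to $I$ and satisfy $0\preceq\Delta_j\preceq A_{k_j-1}^{-1}\preceq I$. By Lemma 4.2, each $x\in Q$ has

$$\|\Delta_jx\|^2\le x^{\mathsf T}\Delta_jx\le\gamma_{k_j}\le\frac{17b}{r+k_j}=:R_j^2.$$

Taking $\Pi_j$ to project onto the range of $\Delta_j$ proves the first claim.

The rank of $\Delta_j$ is at most $k_{j+1}-k_j$ for $j<J$, and at most $b$ for $j=J$. In both cases it is at most $2(r+k_j)$. Each of the $J+1$ terms in the second claim is therefore at most $\sqrt{34b}$, and $J+1\le C\ln(4b/(r+1))$. □

### 4.3 Computing a Basis of Small Width

The set $\mathcal P$ can be exponentially large, so we sample the pool. We use an oracle that maximizes a linear function over $\mathcal P$, as does the spanner computation in GAMETIME.

---

**Algorithm 2** Improving a 2-Barycentric Spanner

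1. Input a 2-barycentric spanner $S$ and $\delta\in(0,1/2)$.
2. Set $K=\lceil b\log_2(4b)\rceil+1$ and $N=b+\lceil2\ln(2K/\delta)\rceil$.
3. Repeat:
   - If $|\alpha_i(x)|>2$ for some $i$ and $x\in\mathcal P$, replace $y_i$ by $x$ and begin the next pass.
   - Draw independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^b$.
   - Form $Q$ by taking, for each $i$, a path maximizing $|\langle\alpha(x),g_i\rangle|$.
   - If EXCHANGE$(S,Q)$ fails, output $S$. Otherwise replace $S$ by its result.

---

LEMMA 4.4. *Algorithm 2 makes $O(b\ln(2b)(b+\ln\delta^{-1}))$ oracle calls and polynomially many arithmetic operations. Its output is a 2-barycentric spanner, so $D(S)\le2\sqrt b$. With probability at least $1-\delta$, it satisfies $W(S)\le C\sqrt b\ln(4b)$.*

PROOF. By Hadamard's inequality, no basis has $\det A$ more than $(4b)^b$ times that of the input. Every pass except the last at least doubles this determinant. There are therefore at most $K$ passes, each with at most $2b+2N$ oracle calls.

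Condition on $S$ in a pass that draws Gaussian vectors. Use $\alpha(x)$ as the coordinates of $x$, so that $A(S)=I$. The function $g\mapsto\max_x|\langle x,g\rangle|$ is $2\sqrt b$-Lipschitz. By Lemma A.2, with probability at least $1-2e^{-N/2}$ we have both

$$W(S)\le2\sqrt b+\frac1N\sum_i\max_{x\in\mathcal P}|\langle x,g_i\rangle|,\qquad\big\|[g_1\cdots g_N]\big\|_{\rm op}\le3\sqrt N.$$

The second inequality implies, simultaneously for every orthogonal projection $\Pi$, that

$$\frac1N\sum_i\|\Pi g_i\|\le\Big(\frac1N\sum_i\|\Pi g_i\|^2\Big)^{1/2}\le3\sqrt{\operatorname{rank}\Pi}.$$

The maxima in the first inequality are attained in $Q$. If the exchange fails, Lemma 4.3 thus gives

$$W(S)\le2\sqrt b+3\sum_jR_j\sqrt{\operatorname{rank}\Pi_j}\le C\sqrt b\ln(4b).$$

A union bound over the passes finishes the proof. □

### 4.4 Estimating Path Lengths and the Longest Path

THEOREM 4.1. *Let $0\le r\le b$, $s=b+r$, $\delta\in(0,1/2)$ and $\tau\ge3s\ln(2s/\delta)$. For a maximum-volume suite of size $s$, the estimator (3) satisfies (2) with probability at least $1-\delta$. For $r=0$, the basis produced by Algorithm 2 gives the same bound with probability at least $1-2\delta$.*

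PROOF. For a maximum-volume suite, EXCHANGE$(S,\mathcal P)$ fails. Lemma 4.2 with $k=1$ gives $D(S)^2\le17b/(r+1)$. In coordinates with $A(S)=I$, we have $\langle\alpha(x),g\rangle=\langle x,\sum_ig_iy_i\rangle$, and $\sum_ig_iy_i$ is standard Gaussian in $\mathbb R^b$. Taking expectations in Lemma 4.3 gives

$$W(S)\le C\sqrt b\,\ln\frac{4b}{r+1}. \tag{4}$$

Substitute these bounds into Lemma 4.1. For the second statement, substitute those of Lemma 4.4. □

COROLLARY 4.1. *Suppose that the environment has margin $\rho$, where $Cb\mu/\sqrt{r+1}\le\rho\le M$. With a maximum-volume suite of size $b+r$, the longest path is found with probability at least $1-\delta$ after*

$$O\bigg(\frac{b^2M^2}{\rho^2}\Big(\ln^2\frac{4b}{r+1}+\frac{\ln(4/\delta)}{r+1}\Big)\bigg)$$

*tests. For $r=0$, Algorithm 2 may be used to choose the suite.*

PROOF. With large enough constants, (2) is at most $\rho/2$. Since $\rho\le M$, the condition on $\tau$ also holds. When using Algorithm 2, replace $\delta$ by $\delta/2$. □

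## 5. LOWER BOUNDS

### 5.1 Programs and Environments

Our graphs consist of an entry edge followed by $n$ two-way branches in series. A path is described by its branch outcomes $z\in\{0,1\}^n$. Any nonempty $Z\subseteq\{0,1\}^n$ can be the feasible set, since the program can read its outcomes from a table indexed by the input. Linear functions of the path vector are affine functions of $z$, and $b$ is one more than the affine dimension of $Z$.

Let $\eta_1,\eta_2,\dots$ be independent, with density $q(y)=(4/M)\cos^2(2\pi y/M)$ on $[-M/4,M/4]$. For an affine function $f$ with $|f|\le M/4$ on the whole cube, let $\mathcal E_f$ be the environment that gives path $z$ the length

$$M/2+\eta_t+f(z)$$

in round $t$. All lengths lie in $[0,M]$. They are realized by non-negative weights: put the minimum length over the cube on the entry edge, and the remaining costs on the more expensive side of each branch. Thus $\mathcal E_f$ belongs to the simplified model.

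Direct integration gives $\int((\sqrt q)')^2=4\pi^2/M^2$. Consequently,

$$\int\frac{(q')^2}{q}=\frac{16\pi^2}{M^2},\qquad\int\Big(\sqrt{q(y-a)}-\sqrt{q(y)}\Big)^2dy\le\frac{4\pi^2a^2}{M^2}. \tag{5}$$

### 5.2 Barycentric Spanners

THEOREM 5.1. *Let $b\ge49$ be odd and $0<\rho\le M/16$. There is a program of dimension $b$ with a 1-barycentric spanner $S$ such that the following holds in the simplified model. Any strategy confined to $S$ that finds the longest path with probability at least $1/2$ in every environment of margin $\rho$ needs $\tau\ge cb^3M^2/\rho^2$. For the task of achieving $\mathrm{err}\le\rho/2$, this bound holds even with all paths feasible.*

PROOF. Let $n=b-1=2k$, and let $S$ consist of $y_i=1^i0^{n-i}$ for $0\le i\le n$. With the conventions $z_0=1$ and $z_{n+1}=0$, every point of the cube is the affine combination

$$z=\sum_{i=0}^n(z_i-z_{i+1})y_i.$$

Hence $S$ is a 1-barycentric spanner of every feasible set containing it.

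Choose a maximal set $\Sigma\subseteq\{-1,1\}^k$ with pairwise Hamming distances at least $k/4$. Hoeffding's inequality gives $|\Sigma|\ge e^{k/8}$. For $\sigma\in\Sigma$, let the $j$th pair of bits of $z^\sigma$ be $10$ if $\sigma_j=1$, and $01$ otherwise. Put $Z=S\cup\{z^\sigma:\sigma\in\Sigma\}$ and

$$f_\sigma(z)=\frac{4\rho}k\sum_{j=1}^k\sigma_j(z_{2j-1}-z_{2j}).$$

This function is bounded in absolute value by $4\rho$ on the cube. It equals $4\rho$ at $z^\sigma$ and is at most $2\rho$ elsewhere on $Z$. Finding the longest path in $\mathcal E_{f_\sigma}$ therefore identifies $\sigma$. So does achieving error $\rho/2$ on $Z$ or on the whole cube.

Let $\sigma$ be uniform on $\Sigma$. On a member of $S$, the value of $f_\sigma$ is either identically zero or equal to $4\rho\sigma_j/k$ for some $j$. In the latter case the observation has one of two densities $q_+,q_-$. Write $\bar q$ for their average. Bounding relative entropy by the $\chi^2$ divergence and using (5),

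$$\mathrm{KL}(q_\pm\|\bar q)\le\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le\frac{256\pi^2\rho^2}{k^2M^2}.$$

By the chain rule, the mutual information between $\sigma$ and the transcript is at most $\tau$ times this quantity. Fano's inequality requires it to be at least $k/16-\ln2\ge k/32$. □

### 5.3 Arbitrary Suites

We next construct a program with more than $b+r$ feasible paths, any one of which can be lengthened with almost no effect on the others.

LEMMA 5.1. *Let $16(r+1)\le b$. There are a set $Z\subseteq\{0,1\}^b$, whose paths span dimension $b$, and a number $\Lambda\ge\max\{2,b/(8\sqrt{r+1})\}$ such that $|Z|>b+r$ and the following holds. For every $z^0\in Z$, some linear function $\phi$ satisfies*

$$\phi(z^0)=1,\qquad|\phi|\le1/\Lambda\ \text{ on }Z\setminus\{z^0\},\qquad|\phi|\le2b\ \text{ on }\{0,1\}^b.$$

PROOF. Let $h$ be the least power of two with $h^2\ge r+1$, so that $h^2<4(r+1)$. Let $H$ be a Hadamard matrix of order $h$: its entries are $\pm1$ and $HH^{\mathsf T}=hI$. Put $d=\lfloor b/(4h^2)\rfloor\ge1$ and $\Lambda=2dh$. Since $d\ge b/(8h^2)$, the number $\Lambda$ is as large as claimed.

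*The points.* Let $U,V$ be $h\times h$ matrices of formal variables. For each of their $2h^2$ entries $u$, create a chain of points $(u,1),\dots,(u,2d)$. Add $b-(4d-1)h^2$ spare points, for a total of $b+h^2$.

*The coordinates.* We describe each coordinate by the points at which it equals 1.

- For each $u$ and $l<2d$, a *link* coordinate equals 1 at $(u,l)$ and $(u,l+1)$.
- For each $(i,j)$, an *equation* coordinate encodes the linear form $(VH-HU)_{ij}$. It equals 1 at $(u,1)$ if $u$ has coefficient $+1$ in this form, and at $(u,2)$ if $u$ has coefficient $-1$.
- Each spare point has a coordinate that equals 1 only there.

There are $b$ coordinates in all.

*The dimension.* A linear dependency among the points vanishes on the spare points and alternates in sign along each chain. Its values at the points $(u,1)$ can be any solution of $VH=HU$. The dependencies thus form a space of dimension $h^2$. Chains have even length, so each dependency has coefficient sum zero and is also an affine dependency. The paths therefore span dimension $b$.

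*The functions.* For a spare point, use its own coordinate. Otherwise, suppose first that $z^0=(V_{ij},l_0)$. For a function $\psi$ on the points, write

$$\psi[u]=\sum_{l}(-1)^{l-1}\psi(u,l).$$

For an equation coordinate, $\psi[u]$ is the coefficient of $u$ in its linear form. Now take entry $(i,j)$ of the identity

$$(VH-HU)H^{\mathsf T}/h=V-HUH^{\mathsf T}/h.$$

Up to an overall sign, it gives a combination $\psi$ of $h$ equation coordinates, with coefficients $\pm1/h$, such that:

- $\psi[V_{ij}]=(-1)^{l_0-1}$;
- $\psi[u]=0$ for the other entries $u$ of $V$;
- $\psi[u]=\pm1/h$ for every entry $u$ of $U$.

Define $\phi(z^0)=1$. On the chains of $U$, define $\phi(u,l)=(-1)^{l-1}\psi[u]/(2d)$. Set $\phi=0$ at all other points. The first two required properties hold.

The function $\phi-\psi$ vanishes on the spare points and has alternating sum zero on every chain. It is therefore a combination of link coordinates whose coefficients are, up to sign, its partial alternating sums. Both $\phi$ and $\psi$ have $\ell_1$ norm at most 1 on each chain, so these coefficients are at most 2 in absolute value. Thus $\phi$ extends to a linear function bounded by $2b$ on the cube.

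For points in the chains of $U$, argue in the same way from $H^{\mathsf T}(VH-HU)/h=H^{\mathsf T}VH/h-U$. The functions $\phi$ also show that all $b+h^2$ points are distinct. □

THEOREM 5.2. *Let $16(r+1)\le b$ and $0<\rho\le M/(120b)$. For the program of Lemma 5.1, fix any set $S$ of at most $b+r$ paths and any strategy confined to $S$.*

*(a) If $\rho\le b\mu/(96\sqrt{r+1})$, then for every $\tau$ there is an environment of margin $\rho$, with perturbations at most $\mu$, in which the strategy misses the longest path with probability at least $1/2$.*

*(b) Let $\delta<1/4$. If the strategy finds the longest path with probability at least $1-\delta$ in every simplified environment of margin $\rho$, then*

$$\tau\ge\frac{c\,b^2M^2}{(r+1)\rho^2}\ln\frac1{4\delta}.$$

PROOF. Choose $z^0\in Z\setminus S$ and another point $z^1\in Z$. Let $\phi_0,\phi_1$ be their functions from Lemma 5.1, and put

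$$f=3\rho\phi_1,\qquad f'=3\rho\phi_1+12\rho\phi_0.$$

Both are bounded by $30b\rho\le M/4$ on the cube. Since $\Lambda\ge2$, the point $z^1$ leads all others by at least $3\rho/2$ under $f$. Under $f'$, the point $z^0$ leads by at least $6\rho-9\rho/2=3\rho/2$. On $S$, however, $|f-f'|\le12\rho/\Lambda$.

In case (a), we have $12\rho/\Lambda\le\mu$. Modify $\mathcal E_{f'}$ by perturbing the entry edge by $f(y)-f'(y)$ whenever $y\in S$ is tested. The observations now have the same law as in $\mathcal E_f$, while the correct answers differ.

For (b), put $\beta=2\pi^2(12\rho/(\Lambda M))^2\le1/2$. The affinity of two densities is the integral of the square root of their product. By (5), the two laws of a single observation have affinity at least $1-\beta$, whichever member of $S$ is tested. Integrating the observations from last to first shows that the two transcript laws have affinity at least $(1-\beta)^\tau\ge e^{-2\beta\tau}$.

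On the other hand, apply the Cauchy-Schwarz inequality to the event that the answer is $z^0$ and to its complement. This bounds the affinity by $2\sqrt\delta$. Hence $4\beta\tau\ge\ln(1/(4\delta))$, which proves (b). □

In particular, the margin of order $b\mu$ required by Theorem 4.4 of Seshia and Rakhlin [2012] cannot be reduced by choosing a different basis when paths may be infeasible. Moreover, for $r=0$ and $\delta\le e^{-\ln^2b}$, Corollary 4.1 and Theorem 5.2(b) agree up to a constant factor.

The same construction applies to *sampling projections*. These are linear projections, from the bounded functions on a set onto a given subspace, that depend only on the values at finitely many fixed points. Norms are taken with respect to the uniform norm.

COROLLARY 5.1. *Let $16(r+1)\le n$. In the worst case over $n$-dimensional spaces of bounded real or complex functions, the least norm of a sampling projection using $n+r$ points is $\Theta(n/\sqrt{r+1})$.*

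PROOF. For the lower bound, take the affine functions on the set $Z$ of Lemma 5.1, with $b=n$. Some point $z^0$ is not sampled. Its function $\phi$, with the value at $z^0$ changed to zero, has norm at most $1/\Lambda$. The projection must map this function to $\phi$, which has norm 1.

The upper bound is the known coefficient bound discussed in Section 2.2. Represent the points by their evaluation vectors, and choose a suite whose determinant exceeds half the supremum. Lemma 4.2, with $k=1$ and $Q=\{x\}$, gives $\|\alpha(x)\|^2\le17n/(r+1)$ for each $x$. Over $\mathbb C$, its proof applies with conjugate transposes. The projection $f\mapsto\sum_i\alpha_i(\cdot)f(y_i)$ then has norm at most $\sup_x\|\alpha(x)\|_1\le Cn/\sqrt{r+1}$. □

### 5.4 Maximum-Volume Bases

It remains to examine the middle term of (2). The following lemma allows many small estimation errors to be added, even if the tests are allocated adaptively. Write $\operatorname{osc}f=\max_Zf-\min_Zf$.

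LEMMA 5.2. *Let $S\subseteq Z\subseteq\{0,1\}^n$. Let $F$ be a linear space of affine functions in which only the zero function vanishes on $S$, and let $\varphi_1,\dots,\varphi_K$ be nonzero linear functionals on $F$. For a positive probability vector $p$ on $S$, put*

$$\|\varphi\|_p=\max\Big\{\varphi(f):f\in F,\ \sum_{y\in S}p_yf(y)^2\le1\Big\}.$$

*Suppose that $\operatorname{osc}f\ge\sum_j|\varphi_j(f)|$ for all $f\in F$, and that $\sum_j\|\varphi_j\|_p\ge\Gamma$ for all $p$. Then, for $\tau\ge\tau_0(Z,S,F)$, every strategy confined to $S$ has $\mathrm{err}\ge cM\Gamma/\sqrt\tau$ with probability at least $3/4$ in some environment $\mathcal E_f$.*

PROOF. Draw $f\in F$ at random, with independent coordinates in a fixed basis of $F$. Give each coordinate a rescaled copy of the density $q$, narrow enough that $|f|\le M/4$ on the cube. Call the resulting density $\nu$. Let $n_y$ be the expected number of tests of $y$, and set

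$$p_y=\frac{n_y}{2\tau}+\frac1{2|S|}.$$

Given the strategy's random seed, the joint density of $f$ and the observations is

$$\nu(f)\prod_tq\big(\ell_t-M/2-f(x_t)\big).$$

As a function of $f$, this is continuously differentiable and compactly supported. Its logarithmic derivative in a direction $v\in F$ is

$$Y_v=\partial_v\ln\nu(f)-\sum_tv(x_t)\frac{q'(\eta_t)}{q(\eta_t)}.$$

Each ratio $q'(\eta_t)/q(\eta_t)$ has mean zero and is independent of $f$, the seed and the earlier rounds. The summands are therefore orthogonal. By (5),

$$\mathbb EY_v^2=\mathbb E(\partial_v\ln\nu)^2+\frac{16\pi^2}{M^2}\sum_yn_yv(y)^2.$$

The first term is a fixed quadratic form in $v$, and $\sum_yv(y)^2$ is positive definite on $F$. Hence, for $\tau\ge\tau_0$,

$$\mathbb EY_v^2\le B^2\sum_yp_yv(y)^2,\qquad\text{where }B^2=32\pi^2\tau/M^2.$$

Let $\hat f\in F$ minimize $\operatorname{osc}(\hat L-\hat f)$. The true average lengths differ from $f$ by a constant, so $\operatorname{osc}(f-\hat f)\le4\,\mathrm{err}$.

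Fix $j$, and let $v$ attain the maximum defining $\|\varphi_j\|_p$. Put $a_j=\|\varphi_j\|_p/(8B)$, and let $\chi$ truncate a real number to $[-a_j,a_j]$. Integration by parts in the direction $v$, with the observations held fixed, gives

$$\|\varphi_j\|_p\Pr\big(|\varphi_j(f-\hat f)|<a_j\big)=-\mathbb E\big[\chi(\varphi_j(f-\hat f))\,Y_v\big]\le a_jB.$$

The probability on the left is thus at most $1/8$. By Markov's inequality, with probability at least $3/4$, the indices with $|\varphi_j(f-\hat f)|<a_j$ carry at most half of $\sum_ja_j$. On that event,

$$4\,\mathrm{err}\ge\sum_j|\varphi_j(f-\hat f)|\ge\frac\Gamma{16B}.$$

The same probability bound then holds for at least one fixed $f$. □

As a first application we recover a standard type of hypercube bound (compare [Dani et al. 2007]). It shows that only the logarithm in the middle term of (2) is in question.

THEOREM 5.3. *Let $Z=\{0,1\}^{b-1}$, with $b\ge2$. For all sufficiently large $\tau$, every strategy has $\mathrm{err}\ge cbM/\sqrt\tau$ with probability at least $3/4$ in some simplified environment.*

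PROOF. In Lemma 5.2, take $S=Z$, let $F$ consist of the linear functions, and let $\varphi_j(f)$ be the coefficient of $z_j$. The function $z_j$ shows that $\|\varphi_j\|_p\ge1$, so we may take $\Gamma=b-1$. □

To attain the logarithm, we make the coefficient vectors sample functions that are Hölder continuous with exponent $1/2$. Two operations allow us to arrange this with binary vectors.

LEMMA 5.3. *Let $S$ be an affine basis of $\mathbb R^n$ made of binary vectors, and let $y\in S$. One can append $g$ coordinates, set to zero on the original space, and replace $y$ by $g+1$ binary vectors to obtain an affine basis of $\mathbb R^{n+g}$. This can be done in either of the following ways. In both, the other coefficients of each original point are unchanged.*

*(i) Copying, for even $g$: the coefficient $\alpha_y$ is replaced by $g+1$ coefficients $\pm\alpha_y$, with fixed signs.*

*(ii) Damping, for $g\ge3$: the coefficient $\alpha_y$ is replaced by coefficients whose squares sum to at most $3\alpha_y^2/g$.*

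PROOF. Let $e_1,\dots,e_g$ be the new unit vectors. For (i), use

$$y+e_1,\quad y+e_1+e_2,\quad y+e_2+e_3,\quad\dots,\quad y+e_{g-1}+e_g,\quad y+e_g.$$

Their alternating sum is $y$, and the signs sum to 1. For (ii), use $y+e_1,\dots,y+e_g$ and $y+\sum_ie_i$. Then

$$y=\frac1{g-1}\Big(\sum_i(y+e_i)-\big(y+\sum_ie_i\big)\Big),$$

and $(g+1)/(g-1)^2\le3/g$. In both cases the new affine hull contains $y$ and all the new directions. Counting the points shows that they form an affine basis. □

THEOREM 5.4. *For infinitely many $b$, there is a program of dimension $b$, with infeasible paths, that has a unique maximum-volume basis $S$ with the following property. For all sufficiently large $\tau$, every strategy confined to $S$ has*

$$\mathrm{err}\ge\frac{c\,bM\ln b}{\sqrt\tau}$$

*with probability at least $3/4$ in some simplified environment. Moreover, $W(S)\ge c\sqrt b\ln b$.*

PROOF. *The functions.* Fix $J\ge1$ and put $k=4^J$. For $0\le j<J$, let $\mathcal I_j$ be the partition of $[0,1]$ into $4^j$ equal intervals. For each interval $I$, let $T_I(t)$ be the distance from $t$ to $\mathbb R\setminus I$. Given bits $\sigma_I\in\{0,1\}$, define

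$$a_\sigma(t)=\frac18\sum_{j=0}^{J-1}2^j\sum_{I\in\mathcal I_j}\sigma_IT_I(t).$$

Before the factor $1/8$, level $j$ is $2^j$-Lipschitz and takes values in $[0,2^{-j}]$. Splitting the sum at $2^j=|t-t'|^{-1/2}$ gives

$$|a_\sigma(t)-a_\sigma(t')|\le\frac18\sum_j\min\{2^j|t-t'|,2^{-j}\}\le\frac12\sqrt{|t-t'|}. \tag{6}$$

Also $a_\sigma(0)=0$. Each number $a_i=a_\sigma(i/k)$ is a multiple of $1/(8k)$ in $[0,1/2]$.

*The program.* Start with unit vectors $e_{i,l}$ for $1\le i\le k$ and $0\le l\le8k$. The points

$$0,\qquad v_i=\sum_{l=1}^{8k}e_{i,l},\qquad v_{i,l}=e_{i,0}+e_{i,l}\quad(l\ge1)$$

form an affine basis, because $\sum_lv_{i,l}-v_i=8k\,e_{i,0}$. Define the binary vector $z^\sigma$ by setting $z^\sigma_{i,l}=1$ exactly when $1\le l\le8ka_i$. Its affine expansion is

$$z^\sigma=\sum_ia_iv_i+\sum_i\sum_{l\ge1}(z^\sigma_{i,l}-a_i)v_{i,l}+\Big(1-\sum_ia_i\Big)\cdot0.$$

The squares of the coefficients on the points $v_{i,l}$ and $0$ sum to at most $9k^2$.

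Damp each of these points with $g=108k^2$. The squares of the resulting *damped* coefficients sum to at most $1/4$. Copy each $v_i$ with $g=k^3$. Let $S$ be the final basis, and let $Z$ consist of $S$ and all the points $z^\sigma$. Then

$$b=k(k^3+1)+(8k^2+1)(108k^2+1)\le900k^4.$$

Give each copy $y$ of $v_i$ the position $t_y=i/k$. The coefficient of $z^\sigma$ on $y$ is $\epsilon_ya_\sigma(t_y)$, where the sign $\epsilon_y$ does not depend on $\sigma$.

*The volume.* Any other basis replaces $h\ge1$ members of $S$ by points $z^\sigma$. Its volume, divided by that of $S$, is the absolute value of an $h\times h$ minor of the coefficient matrix. The rows correspond to the new points and the columns to the removed ones.

In this minor, remove the signs $\epsilon_y$ and sort the copy columns by position. Then replace each copy column after the first by its difference from the preceding original column. These operations preserve the absolute determinant. By (6) and $a_\sigma(0)=0$, the copy entries of each row now have squares summing to at most $1/4$. The damped entries add at most $1/4$. Hadamard's inequality bounds the minor by $2^{-h/2}<1$, so $S$ is the unique maximum-volume basis.

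*The error.* Let $F$ consist of the affine functions that vanish at the damped basis points. Their values at the copies are arbitrary. For $I\in\mathcal I_j$, define

$$\varphi_I(f)=\frac{2^j}8\sum_{\text{copies }y}\epsilon_yT_I(t_y)f(y).$$

For $f\in F$ we have $f(z^\sigma)=\sum_I\sigma_I\varphi_I(f)$, and hence $\operatorname{osc}f\ge\sum_I|\varphi_I(f)|$.

Fix $p$, and let $p(I)$ be the mass of the copies positioned in the interior of $I$. The endpoints and midpoint of $I$ are multiples of $1/k$, so the trapezoidal rule is exact for $T_I$ and gives

$$\sum_yT_I(t_y)=(k^3+1)k\,\frac{16^{-j}}4.$$

By the Cauchy-Schwarz inequality,

$$\|\varphi_I\|_p=\frac{2^j}8\Big(\sum_y\frac{T_I(t_y)^2}{p_y}\Big)^{1/2}\ge\frac{2^j}8\cdot\frac{\sum_yT_I(t_y)}{\sqrt{p(I)}}\ge\frac{k^4\,8^{-j}}{32\sqrt{p(I)}}.$$

The $4^j$ masses at level $j$ sum to at most 1. Convexity therefore gives $\sum_{I\in\mathcal I_j}p(I)^{-1/2}\ge8^j$. Every level contributes at least $k^4/32$, and so

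$$\sum_I\|\varphi_I\|_p\ge Jk^4/32\ge cb\ln b. \tag{7}$$

Lemma 5.2 now proves the error bound.

*The width.* By Jensen's inequality, setting the Gaussian coordinates at the damped points to zero cannot increase the expectation defining $W(S)$. Let $f\in F$ have independent standard Gaussian values at the copies. For uniform $p$, the standard deviation of $\varphi_I(f)$ is $\|\varphi_I\|_p/\sqrt b$. By (7),

$$W(S)\ge\tfrac12\,\mathbb E\operatorname{osc}f\ge\tfrac12\sum_I\mathbb E|\varphi_I(f)|\ge c\sqrt b\ln b.\qquad\square$$

The proof of (4) applies to any finite spanning set in $\mathbb R^b$. In interpolation theory, maximum-volume bases are called Fekete points, and $W(S)$ is the expected uniform norm of the interpolant of independent standard Gaussian data. Thus $O(\sqrt b\ln b)$ is the best possible general bound on the growth of such noise at Fekete points.

## 6. CONCLUSIONS

Table I collects the worst-case costs of estimating all path lengths.

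| Paths tested | Sufficient | Necessary |
|---|---|---|
| Arbitrary 2-barycentric spanner | $b^3$ [Seshia and Rakhlin 2012] | $b^3$ (Theorem 5.1) |
| Maximum-volume basis | $b^2\ln^2b$ (Theorem 4.1) | $b^2\ln^2b$ (Theorem 5.4) |
| Best basis | $b^2\ln^2b$ (Theorem 4.1) | $b^2$ (Theorem 5.3) |
| Best suite of $2b$ paths | $b^2$ (previously known) | $b^2$ (Theorem 5.3) |

Table I. **Order of the number of tests, in units of $M^2/\varepsilon^2$.** Entries refer to the simplified model, constant confidence and sufficiently small $\varepsilon/M$, with infeasible paths allowed.

Keeping to the minimum number of distinct paths therefore raises the worst-case number of runs by at most a squared logarithm at constant confidence. Its main cost is sensitivity to systematic perturbations, which falls only as the square root of the number of extra paths.

We have not closed the logarithmic gap for the best basis. In addition, Theorems 5.2 and 5.4 use infeasible paths, and Theorem 5.2 assumes that the environment knows the suite. They do not rule out better bounds when every path is feasible, or when the suite is random and hidden from the environment.

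## A. CONCENTRATION INEQUALITIES

The first result is the tail form of Talagrand's comparison inequality [Talagrand 2014, Chapter 2; Vershynin 2018, Section 8.6].

LEMMA A.1. *Let $\zeta$ be a random vector in $\mathbb R^s$ with $\Pr(|\langle u,\zeta\rangle|>a)\le2e^{-a^2/(2\sigma^2)}$ for all unit vectors $u$ and all $a>0$. Let $T\subset\mathbb R^s$ be finite, and let $g$ be standard Gaussian. For every $v>0$, with probability at least $1-2e^{-v^2}$,*

$$\max_{u\in T}|\langle u,\zeta\rangle|\le C\sigma\Big(\mathbb E\max_{u\in T}|\langle u,g\rangle|+v\max_{u\in T}\|u\|\Big).$$

The second collects two standard Gaussian bounds [Davidson and Szarek 2001].

LEMMA A.2. *Let $t>0$. A $K$-Lipschitz function of a standard Gaussian vector falls more than $Kt$ below its mean with probability at most $e^{-t^2/2}$. A $b\times N$ matrix of independent standard Gaussians has operator norm greater than $\sqrt b+\sqrt N+t$ with probability at most $e^{-t^2/2}$.*

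In Lemma 4.4, both bounds are used with $t=\sqrt N$. The average appearing there is a $2\sqrt{b/N}$-Lipschitz function of $(g_1,\dots,g_N)$.
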